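\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}
\title{Backtracking Can Drive Inertial Methods with Hessian Damping\\ to a Local Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the backtracking inertial methods of Maulen-Soto, Fadili and Ochs, with explicit or implicit Hessian-driven damping, avoid strict saddle points as their fixed-step versions do. They do not, even generically. We give admissible parameters for which both methods climb to a nondegenerate local maximum, at a linear rate, from an open set of initial data. This persists under small $C^2$ perturbations of the objective and small perturbations of all the parameters. The line search acts as a feedback that holds the stepsize near a resonant value, which is the value excluded in the fixed-step avoidance theorem. We also obtain such robust traps at saddles of index one in every dimension $d\geq2$. For the simplest coefficient laws and any backtracking factor, we construct a polynomial whose saddle captures an open set of starting points with zero initial velocity. Finally, we prove that a coarse search is safe on quadratics, and that a search which stops resetting the stepsize near critical points restores generic avoidance.
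\end{abstract}

\section{Introduction}

\subsection{Problem statement}

We are concerned with the non-convex problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^d}f(x),\qquad f\in C^2(\R^d).
\end{equation}
Hessian-driven damping, in explicit form \cite{AABR,ACFR} or implicit form \cite{ALP}, attenuates the oscillations of inertial methods. Maulen-Soto, Fadili and Ochs \cite{MFO} studied both forms for \eqref{P}. To dispense with global Lipschitz continuity of $\nabla f$, they proposed the following backtracking schemes.

Fix two \emph{laws} $\alpha,b:\,]0,+\infty[\,\to\R_+$, an initial stepsize $s_0>0$, a factor $\rho\in\,]0,1[$ and a tolerance $\delta\in\,]0,2[$. At iteration $k\geq1$, put $x=x_k$ and $v=x_k-x_{k-1}$. The trial displacement with stepsize $s$ is, in the explicit and implicit case respectively,
\begin{align}
v^+&=\alpha(s)v-b(s)\big(\nabla f(x)-\nabla f(x-v)\big)-s\nabla f(x),\label{E}\tag{ISEHD-Back}\\
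v^+&=\alpha(s)v-s\nabla f\big(x+\tfrac{b(s)}{s}v\big).\label{I}\tag{ISIHD-Back}
\end{align}
The stepsize $s_k$ is the first of $s_0,\rho s_0,\rho^2s_0,\dots$ for which
\begin{align}
f(x+v^+)-f(x)-\langle\nabla f(x),v^+\rangle&\leq\frac{\delta}{2s}\norm{v^+}^2,\label{T1}\tag{$\mathrm T_1$}\\
\norm{\nabla f(x+v^+)-\nabla f(x)}&\leq\frac{\delta}{s}\norm{v^+},\label{T2}\tag{$\mathrm T_2$}
\end{align}
and then $x_{k+1}=x_k+v^+$. The law called $\beta(s)$ in \cite{MFO} is $b(s)$ in the explicit case and $b(s)/s$ in the implicit one. We call the parameters \emph{admissible} if
\begin{equation}\label{adm}\tag{$\mathrm{H_{adm}}$}
0<\sup_{0<s\leq s_0}\left(\frac{\alpha(s)}{s}+\frac{\delta\, b(s)}{s^2}\right)<\frac1{s_0}\left(1-\frac\delta2\right).
\end{equation}
This implies the parameter hypotheses of both convergence theorems in \cite[Section~5]{MFO}. The example given there is $\alpha(s)=\alpha_0s$, $b(s)=\beta_0s^2$; we call these the \emph{standard laws}.

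For suitable constant coefficients, \cite{MFO} shows that almost no initial pair leads to a strict saddle. One of the hypotheses excludes the relation
\begin{equation}\label{res}
\alpha=\frac{b}{b+s},
\end{equation}
which says that the viscous and geometric damping coefficients have product one. We call it the \emph{resonance}. For the backtracking schemes, the limit is only asserted to be a critical point. Our question is whether trap avoidance survives backtracking, at least for generic objectives and generic parameters.

\subsection{Contributions}

The answer is negative. All our results hold for both schemes.
\begin{itemize}
\item We give a sufficient condition, on the roots of an explicit cubic, for a strict saddle to attract an open set of initial pairs. The resulting trap is robust: it survives perturbation of $f$ and of every parameter (Theorem~\ref{crit}).
\item For each $Q\geq5$, we find admissible parameters with $\alpha(s)=\alpha_0s$ and $b(s)=\beta_0s^Q$ for which a local maximum in $\R^2$ is a robust trap. The values $f(x_k)$ increase at every iteration (Theorem~\ref{max}).
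\item In every dimension $d\geq2$, we find robust traps of index one for laws whose relative distance to the standard ones is arbitrarily small (Theorem~\ref{saddle}).
\item These traps need $\rho$ close to $1$. For the standard laws themselves, with any $\rho$ and enough Hessian damping, we construct a trap that captures iterates started from rest (Theorem~\ref{standard}). Its curvature is tuned to the parameters.
\item We prove avoidance on quadratics when $\rho$ is small (Theorem~\ref{coarse}), and on general objectives for a modified search (Theorem~\ref{repair}).
\end{itemize}
None of our proofs uses the convergence theorems of \cite{MFO}.

\subsection{Relation to prior work}

\paragraph{Prescribed stepsizes.}
Avoidance of strict saddles is known for gradient descent \cite{Lee}, the heavy ball method \cite{GM,OW}, and methods with Hessian damping \cite{Castera,MFO}. Mu\c{s}at and Boumal \cite{MB26} treat sequences of maps that are fixed in advance and share an invariant splitting. They show with singular matrices that the conclusion can fail without a common splitting.

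\paragraph{Line searches.}
A backtracking scheme of the form \eqref{E} appears in \cite{BFQ}. For gradient descent, avoidance has been proved for modified searches \cite{Truong,MB25}. The closest result is \cite[Theorem~1]{MB25}: if the Armijo search no longer resets the stepsize once the gradient is small, then avoidance holds for every $C^2$ function and almost every initial stepsize. That paper leaves the resetting search unsettled. We show that the corresponding statement is false for \eqref{E} and \eqref{I}. Theorem~\ref{repair} is a direct adaptation of their modification and its proof.

\paragraph{Convergence to unstable points.}
Gradient descent can collapse an open set onto a saddle at an exceptional stepsize \cite[Remark~6]{MB25}, but perturbing the stepsize removes the effect. Stochastic gradient descent can converge to a local maximum because of its noise \cite{Ziyin}. Our traps are deterministic and do not rely on a singular iteration map. We borrow from control theory the ideas of quantized feedback \cite{Delchamps}, in Section~\ref{sec:robust}, and of sliding modes \cite{Utkin}, in Section~\ref{sec:standard}. The difference here is that the feedback is imposed by the tests \eqref{T1}--\eqref{T2} and cannot be designed.

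\paragraph{Overview.}
Table~\ref{tab} places our main result among the closest ones.

\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|c|}\hline
&Method&Stepsize&Generic avoidance\\\hline
\cite{Castera,MFO}&Hessian damping&constant&yes\\
\cite{MB26}&gradient descent&prescribed sequence&yes\\
\cite{MB25}&gradient descent&modified backtracking&yes\\
Section~\ref{sec:robust}&Hessian damping&backtracking of \cite{MFO}&no\\\hline
\end{tabular}
\caption{Strict saddle avoidance under different stepsize rules.}\label{tab}
\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects definitions and tools. Robust traps are built in Section~\ref{sec:robust}, and the standard laws are treated in Section~\ref{sec:standard}. Section~\ref{sec:avoid} contains the positive results.

\section{Notation and preliminaries}\label{sec:prelim}

The coordinates of $x\in\R^d$ are written $x^{(j)}$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue. A polynomial is \emph{Schur} if all its roots lie in the open unit disc. A real quadratic $c_2z^2+c_1z+c_0$ with $c_2>0$ is Schur if and only if $|c_0|<c_2$ and its values at $\pm1$ are positive.

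Let $c>0$. Replacing $(f,s_0,\alpha(s),b(s))$ by $(f/c,\,cs_0,\,\alpha(s/c),\,c\,b(s/c))$ changes neither the iterates nor \eqref{adm}. We may therefore use $s=1$ as the reference stepsize.

For $f(x)=\frac12\langle Hx,x\rangle$, the two schemes coincide:
\begin{equation}\label{lin}
v^+=(\alpha(s)I_d-b(s)H)v-sHx,\qquad x^+=x+v^+.
\end{equation}
At $s=1$, along an eigenvector of $H$ with eigenvalue $h$, this recursion has characteristic polynomial
\[
\pi_h(z)=(z-1)(z-a(h))+hz,\qquad a(h)=\alpha(1)-b(1)h.
\]

\begin{definition}[Robust trap]\label{def}
Let $H$ be a symmetric invertible matrix with a negative eigenvalue. It is a \emph{robust trap} for $(\alpha,b,\delta)$ if, for every small enough $\sigma>0$, there are $\eps>0$, $\bar m\in\,]0,1[$ and a nonempty open cone $\mathcal C\subset\R^{2d}$ with the following property. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $f\in C^2(\R^d)$ has a critical point $\bar x$ with $\norm{\nabla^2f(\bar x)-H}<\eps$;
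\item $s_0\in[1+\sigma/2,1+\sigma]$ and $\rho\in\,]1-\eps,1[$;
\item the tolerance used is within $\eps$ of $\delta$, and the laws used are within $\eps$ of $\alpha,b$ on $[1-\sigma,1+\sigma]$.
\end{enumerate}
Then both schemes satisfy $\norm{x_k-\bar x}=\Oo(\bar m^k)$ whenever $(x_1-\bar x,x_1-x_0)$ is a small enough element of $\mathcal C$.
\end{definition}

\begin{remark}
For small $\eps$, condition (i) is open in the $C^2$ topology by the implicit function theorem. If $H$ is diagonal, it holds for the coercive Morse polynomial $\frac12\langle Hx,x\rangle+\frac14\sum_j(x^{(j)})^4$. Thus a robust trap cannot be ruled out by definability, or by a generic choice of the objective or the parameters.
\end{remark}

\begin{lemma}[{\cite[Theorems~2 and~6]{MB25}}]\label{lem}
Let $G:\R^n\to\R^n$ be $C^1$, with Jacobian invertible almost everywhere. Then preimages of null sets under $G$ are null. Moreover, the points whose orbits converge to a fixed point where the Jacobian has an eigenvalue of modulus greater than $1$ form a null set.
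\end{lemma}

\section{Robust Traps Created by Backtracking}\label{sec:robust}

\subsection{A spectral criterion}

When $\rho$ is close to $1$, the test \eqref{T2} makes $s_k$ an almost smooth function of the direction of the state $(x,v)$. We look for a direction which is attracting under this feedback, and along which the state shrinks.

Let $\alpha,b$ be $C^1$ near $1$, and let $H=\operatorname{diag}(h_1,\dots,h_d)$ be invertible with a negative eigenvalue. Assume that, for some $m\in\,]0,1[$,
\begin{equation}\label{H1}\tag{$\mathrm H_1$}
\begin{cases}
|h_1|>\delta>|h_2|;\\
\text{for $j=1,2$, $\pi_{h_j}$ has a real root $m_j$ with $|m_j|=m$;}\\
\text{for $j\geq3$, both roots of $\pi_{h_j}$ have modulus less than $m$.}
\end{cases}
\end{equation}
For $j=1,2$ put
\[
w_j^*=\frac{m_j}{1-m_j},\qquad p_j=\frac{a(h_j)}{m_j^2},\qquad
A_j=\frac{\alpha'(1)-h_j\,(b'(1)-w_j^*)}{m_j},
\]
and define
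\begin{gather}
\kappa=\frac{(h_1^2-\delta^2)(\delta^2-h_2^2)}{\delta^2(h_1^2-h_2^2)}\in\,]0,1[,\notag\\
\chi(z)=(z-1)(z-p_1)(z-p_2)+\kappa z\Big[A_1\big(z-\tfrac1{m_1}\big)(z-p_2)-A_2\big(z-\tfrac1{m_2}\big)(z-p_1)\Big].\label{chi}
\end{gather}

\begin{theorem}\label{crit}
Assume \eqref{H1}, that $\ell:=1+\kappa(A_1-A_2)>0$, and that $\chi$ is Schur. Then:
\begin{enumerate}[label=(\roman*)]
\item $H$ is a robust trap for $(\alpha,b,\delta)$.
\item If $d=2$ and $H$ is negative definite, then $\eps$ and $\mathcal C$ can be chosen so that $(f(x_k))_{k\geq1}$ is strictly increasing along the sequences of Definition~\ref{def}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{The quadratic model.} For a state with $v^{(1)}v^{(2)}\neq0$, set $r=|v^{(2)}|$ and
\[
w_j=-\frac{x^{(j)}}{v^{(j)}}\quad(j=1,2),\qquad
\xi=\log\left|\frac{v^{(1)}}{v^{(2)}}\right|,\qquad
\zeta_j=\frac{(x^{(j)},v^{(j)})}{r}\quad(j\geq3).
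\]
Write $\theta=(w_1,w_2,\xi,\zeta_3,\dots,\zeta_d)$. For $j=1,2$, the recursion \eqref{lin} multiplies $v^{(j)}$ by
\[
g_j=\alpha(s)-h_j\,(b(s)-sw_j).
\]
Hence $r^+=|g_2|r$ and $\theta^+=F(s,\theta)$, where $F$ is given by
\[
w_j^+=\frac{w_j}{g_j}-1,\qquad \xi^+=\xi+\log\left|\frac{g_1}{g_2}\right|,\qquad \zeta_j^+=\frac{M_j(s)\zeta_j}{|g_2|}.
\]
Here $M_j(s)$ is the $2\times2$ matrix of \eqref{lin} in the $j$-th coordinate. The quantity
\[
\Phi(s,\theta)=\log\frac{s\norm{Hv^+}}{\delta\norm{v^+}}
\]
also depends only on $(s,\theta)$, and \eqref{T2} reads $\Phi\leq0$.

Define $\theta^*$ by $w_j=w_j^*$, $e^{2\xi}=(\delta^2-h_2^2)/(h_1^2-\delta^2)$ and $\zeta_j=0$. The equation $\pi_{h_j}(m_j)=0$ means that $a(h_j)+h_jw_j^*=m_j$, that is, $g_j=m_j$ at $(1,\theta^*)$. Consequently $F(1,\theta^*)=\theta^*$ and $\Phi(1,\theta^*)=0$, and both maps are $C^1$ near $(1,\theta^*)$.

\smallskip
\emph{Linearization.} At $(1,\theta^*)$, the variables $\zeta_j$ decouple from the others and do not enter the differential of $\Phi$. Their blocks $M_j(1)/m$ have spectral radius less than $1$ by \eqref{H1}.

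Let $t$ and $X=(\omega_1,\omega_2,\hat\xi)$ be the variations of $s$ and $(w_1,w_2,\xi)$. The variation of $\log|g_j|$ is $\Gamma_j=A_jt+h_j\omega_j/m_j$. Therefore
\begin{equation}\label{var}
\omega_j^+=\frac{\omega_j-w_j^*\Gamma_j}{m_j}=p_j\omega_j-\frac{w_j^*A_j}{m_j}\,t,\qquad
\hat\xi^+=\hat\xi+\Gamma_1-\Gamma_2,\qquad d\Phi=t+\kappa\hat\xi^+.
\end{equation}
For the last identity, note that $\kappa$ is the derivative of $\xi\mapsto\frac12\log\frac{h_1^2e^{2\xi}+h_2^2}{e^{2\xi}+1}$ at $\theta^*$. In particular $\partial_s\Phi(1,\theta^*)=\ell>0$. The equation $\Phi=0$ thus defines a $C^1$ function $s=S(\theta)$ near $\theta^*$, with $S(\theta^*)=1$.

Write the first two equations of \eqref{var} as $X^+=MX+Bt$, and let $e=(0,0,1)^\top$. Then $\det(zI-M)=(z-1)(z-p_1)(z-p_2)$. Solving $zX=MX+Bt$ and using $p_j+h_jw_j^*/m_j^2=1/m_j$, we find
\[
e^\top(zI-M)^{-1}B=\frac1{z-1}\left[A_1\frac{z-1/m_1}{z-p_1}-A_2\frac{z-1/m_2}{z-p_2}\right].
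\]
The constraint $d\Phi=0$ gives $t=-\frac\kappa\ell e^\top MX$. So the $X$-block of the Jacobian of $\theta\mapsto F(S(\theta),\theta)$ at $\theta^*$ is $J=M-\frac\kappa\ell Be^\top M$. We apply the determinant formula for a rank-one update, with $\ell=1+\kappa e^\top B$ and $M(zI-M)^{-1}=z(zI-M)^{-1}-I$. This yields
\[
\ell\det(zI-J)=\det(zI-M)\big(1+\kappa z\,e^\top(zI-M)^{-1}B\big)=\chi(z).
\]
The full Jacobian therefore has spectral radius less than $1$, and is a strict contraction in some norm $\norm{\cdot}_*$.

Fix $\bar m\in\,]m,1[$, let $\sigma<1$ be small and put $I_\sigma=[1-\sigma,1+\sigma]$. There are $\nu<1$ and a closed $\norm{\cdot}_*$-ball $\mathcal B$, with center $\theta^*$ and radius $R>0$, such that on $I_\sigma\times\mathcal B$
\begin{equation}\label{ball}
\begin{gathered}
0<|g_j|<\bar m,\qquad \Big|\frac{w_j}{1+w_j}\Big|<\bar m\quad(j=1,2),\qquad \partial_s\Phi\geq\frac\ell2,\\
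|S(\theta)-1|\leq\frac\sigma2,\qquad \norm{F(S(\theta),\theta)-\theta^*}_*\leq\nu R.
\end{gathered}
\end{equation}

\smallskip
\emph{The actual algorithm.} Take $f$ and the parameters as in Definition~\ref{def}, with $\bar x=0$. The constants in $\Oo(\cdot)$ below do not depend on these choices. We have $\norm{\nabla^2f-H}\leq\eps$ on a ball around $0$. Consider a state with $\theta\in\mathcal B$, and with $r$ so small that all points used by trials with $s\in I_\sigma$ lie in that ball.

In either scheme, the trial displacement differs from \eqref{lin} by $\Oo(\eps r)$. In the model, its first two coordinates have modulus at least a fixed multiple of $r$. Hence
\begin{equation}\label{pert}
\theta^+=F(s,\theta)+\Oo(\eps),\qquad r^+=(|g_2|+\Oo(\eps))\,r.
\end{equation}
The left side of \eqref{T2} is within $\eps\norm{v^+}$ of $\norm{Hv^+}$. The left side of \eqref{T1} is at most $\frac12\norm{v^+}(\norm{Hv^+}+\eps\norm{v^+})$. Since $\partial_s\Phi\geq\ell/2$, there is a constant $K$ such that a trial $s\in I_\sigma$ fails \eqref{T2} if $s>S(\theta)+K\eps$, and passes both tests if $s<S(\theta)-K\eps$.

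The search starts at $s_0\in I_\sigma$ with $s_0\geq S(\theta)$, and consecutive trials differ by at most $2\eps$. For small $\eps$ it therefore stops inside $I_\sigma$, at a stepsize $S(\theta)+\Oo(\eps)$. By \eqref{ball} and \eqref{pert},
\[
\norm{\theta^+-\theta^*}_*\leq\nu R+\Oo(\eps)\leq R,\qquad r^+\leq\bar mr,
\]
once $\eps$ is small enough. By induction $\theta_k\in\mathcal B$ and $r_k\leq\bar m^{k-1}r_1$ for all $k$. Since $\norm{x_k}=\Oo(r_k)$, the claim follows with $\mathcal C=\{\theta\in\operatorname{int}\mathcal B\}$.

\smallskip
(ii) By the definition of $w_j$, each iteration multiplies $x^{(j)}$ by $w_j^+/(1+w_j^+)$. By \eqref{ball}, the positive quantity $-\langle Hx,x\rangle$ is multiplied by at most $\bar m^2$. As $f(0)-f(x)=-\frac12\langle Hx,x\rangle(1+\Oo(\eps))$, the gap $f(0)-f(x_k)$ decreases strictly when $\eps$ is small.
\end{proof}

\subsection{Convergence to a local maximum}

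At the resonance \eqref{res}, the number $\alpha$ is a root of $\pi_h$ for \emph{every} $h$. Two directions of negative curvature can then shrink at the same rate, as \eqref{H1} requires.

\begin{theorem}\label{max}
Let $Q\geq5$. There exist $\alpha_0,\beta_0>0$, $\delta\in\,]0,2[$ and a negative definite $H\in\R^{2\times2}$ such that, for $\alpha(s)=\alpha_0s$ and $b(s)=\beta_0s^Q$:
\begin{enumerate}[label=(\roman*)]
\item \eqref{adm} holds for all $s_0$ close to $1$.
\item $H$ is a robust trap. The trapped sequences converge linearly to a nondegenerate local maximum of $f$, with $f(x_k)$ strictly increasing.
\end{enumerate}
\end{theorem}

\begin{remark}
The Lyapunov function of \cite{MFO} contains a kinetic term, so it allows such a climb. With a fixed stepsize, however, almost every climb falls short of the summit or overshoots it. Here the line search corrects both errors at every iteration. Inertia is essential: on a quadratic, gradient descent expands each direction of negative curvature whatever the stepsize.
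\end{remark}

\begin{proof}
Put $N=Q-1\geq4$. We take $\alpha_0=m$, $\beta_0=m/(1-m)$ and $h_j=-\eta_j$, with $m\in\,]0,1[$ and $\eta_1>\delta>\eta_2>0$ to be chosen. Then
\[
\pi_h(z)=(z-m)\Big(z-1+\frac h{1-m}\Big),
\]
so \eqref{H1} holds with $m_1=m_2=m$. Moreover,
\[
p_j=\frac1m\Big(1+\frac{\eta_j}{1-m}\Big),\qquad A_j=1+N(mp_j-1).
\]
Thus $\ell=1+\kappa Nm(p_1-p_2)>0$, and \eqref{chi} becomes
\begin{equation}\label{chires}
\chi(z)=(z-1)(z-p_1)(z-p_2)+\kappa(p_1-p_2)\,z\big(z-\tfrac1m\big)(Nmz-N+1).
\end{equation}
At $s_0=1$, condition \eqref{adm} reads $\delta<2(1-m)^2/(1+m)$. By continuity, (i) follows once $\delta<(1-m)^2$. By Theorem~\ref{crit}, it remains to make $\chi$ Schur under this constraint.

As $\eta_1\to+\infty$ with the other parameters fixed, $\kappa\to\kappa_\infty:=1-\eta_2^2/\delta^2$, and $\chi/p_1$ tends to the cubic
\[
\chi_\infty(z)=\kappa_\infty z\big(z-\tfrac1m\big)(Nmz-N+1)-(z-1)(z-p_2).
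\]
So it suffices to make $\chi_\infty$ Schur and then take $\eta_1$ large. We regard $m$, $\kappa_\infty\in\,]0,1[$ and $p_2>1/m$ as the free parameters, with
\[
\eta_2=(1-m)(mp_2-1),\qquad \delta=\eta_2/\sqrt{1-\kappa_\infty}.
\]

First let $m=1-1/N$. Then $\chi_\infty(z)=(z-1)P(z)$, where
\[
P(z)=\kappa_\infty(N-1)z^2-(\kappa_\infty N+1)z+p_2 .
\]
Since $P(-1)>0$, the polynomial $P$ is Schur exactly when
\begin{equation}\label{window}
1+\kappa_\infty<p_2<(N-1)\kappa_\infty .
\end{equation}
This interval is nonempty when $\kappa_\infty>1/(N-2)$. As $\kappa_\infty\downarrow1/(N-2)$ with $p_2$ in the interval,
\[
p_2\to\frac{N-1}{N-2}>\frac1m,\qquad
\delta\to\frac1{N^2\sqrt{(N-2)(N-3)}}<\frac1{N^2}=(1-m)^2 .
\]
We can therefore fix $\kappa_\infty$ and $p_2$ satisfying \eqref{window}, $p_2>1/m$ and $\delta<(1-m)^2$.

Now decrease $m$ slightly, keeping $\kappa_\infty$ and $p_2$ fixed. The strict inequalities persist, and two roots of $\chi_\infty$ stay inside the unit disc. The third root is real and close to $1$. Near $z=1$, the derivative $\chi_\infty'$ is close to $P(1)>0$, while
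\[
\chi_\infty(1)=\kappa_\infty\big(\tfrac1m-1\big)\big(N(1-m)-1\big)>0 .
\]
The third root thus lies to the left of $1$, and $\chi_\infty$ is Schur.
\end{proof}

\begin{remark}\label{Qtwo}
This construction cannot reach the standard exponent $Q=2$. In that case the roots of \eqref{chires} have product $p_1p_2/(1+\kappa m(p_1-p_2))>p_2>1$.
\end{remark}

\subsection{Strict saddles in every dimension}

\begin{theorem}\label{saddle}
Let $d\geq2$, $\delta=\frac1{20}$ and $0<\tau\leq\frac1{100}$. There exist $c_1,c_2\in\R$ such that the laws
\[
\alpha(s)=\tfrac{108}{115}\,s\,\big(1+\tau\sin(c_1(s-1))\big),\qquad
b(s)=\tfrac{12}{23}\,s^2\big(1+\tau\sin(c_2(s-1))\big)
\]
satisfy \eqref{adm} for all $s_0$ close to $1$, and $H=\operatorname{diag}\big(\frac95,-\frac1{25},1,\dots,1\big)$ is a robust trap.
\end{theorem}

\begin{proof}
The supremum in \eqref{adm} is at most $(1+\tau)\frac{111}{115}<\frac{39}{40}=1-\frac\delta2$, which gives the first claim. Next,
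\[
\pi_{9/5}(z)=z\big(z+\tfrac45\big),\qquad
\pi_{-1/25}(z)=\big(z-\tfrac45\big)\big(z-\tfrac65\big),\qquad
\pi_1(z)=z^2-\tfrac{48}{115}z+\tfrac{48}{115}.
\]
The roots of $\pi_1$ are non-real, with squared modulus $\frac{48}{115}<\frac{16}{25}$. So \eqref{H1} holds with $m_1=-\frac45$ and $m_2=\frac45$, and we have $p_1=0$, $p_2=\frac32$.

Since $h_1\neq h_2$, the map $(c_1,c_2)\mapsto(A_1,A_2)$ is an affine bijection. Choose $c_1,c_2$ so that $\kappa A_1=-1$ and $\kappa A_2=-4$. Then $\ell=4$ and
\[
\chi(z)=z\big(4z^2-\tfrac{29}4z+\tfrac{27}8\big).
\]
The nonzero roots are non-real, with squared modulus $\frac{27}{32}$. Theorem~\ref{crit} applies.
\end{proof}

\section{A Trap for the Standard Laws}\label{sec:standard}

Let $s_0=1$, $\alpha(s)=\alpha_0s$ with $\alpha_0\in[0,1[$, and $b(s)=\beta_0s^2$. The factor $\rho\in\,]0,1[$ is now arbitrary. Define
\[
\Omega(s)=\frac19\left(\frac{s(1+\alpha(s))}{(1-\alpha(s))^2}-\frac{2b(s)}{1-\alpha(s)}\right).
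\]

\begin{theorem}\label{standard}
Assume that $\Omega(1)<\Omega(\rho)$, and fix $W_*\in\,]\Omega(1),\Omega(\rho)[$. Consider the coercive polynomial $f=\delta\varphi$, where
\[
\varphi(y,u)=\tfrac12(y^2-u^2)+uy^2+cy^4+(y^2+u^2)^3,\qquad c=-\tfrac29-\tfrac{\delta W_*}6 .
\]
For every small enough $\delta>0$, \eqref{adm} holds, and both schemes converge linearly to the nondegenerate saddle $0$:
\begin{enumerate}[label=(\roman*)]
\item from a nonempty open set of pairs $(x_0,x_1)$;
\item from $x_0=x_1=(y,u)$, whenever $0<y<\delta$ and $\big|u-(\frac13+\delta W_*)y^2\big|<\delta^2y^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For given $\alpha_0$ and $\rho$, the hypothesis holds for all large $\beta_0$ and fails for $\beta_0=0$. This construction therefore depends on the Hessian damping. For $\alpha_0=\rho=\frac12$, the hypothesis reads $\beta_0>\frac{22}{15}$.
\end{remark}

\begin{proof}
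Condition \eqref{adm} reads $0<\alpha_0+\beta_0\delta<1-\delta/2$, which holds for small $\delta$.

Put $w=u-y^2/3$. The subscripts $-$ and $+$ refer to the previous iterate and the trial point, and $v=(v_y,v_u)$. We describe a state by $y>0$ and the numbers $q,W,D$ defined by
\[
v_y=-\delta qy,\qquad w=\delta Wy^2,\qquad w-w_-=\delta^2Dy^2 .
\]
We work in the region
\begin{equation}\label{region}
0<y\leq\delta,\qquad 0\leq q\leq\frac2{1-\alpha_0},\qquad |W-W_*|\leq1,\qquad |D|\leq\bar D,
\end{equation}
where $\bar D$ is chosen below, independently of $\delta$. All estimates are uniform on this region.

\smallskip
\emph{The recursion.} Let $s\in\{1,\rho\}$, $\alpha=\alpha(s)$ and $b=b(s)$. At the points involved, $\partial_y\varphi=y+\Oo(y^3)$ and $\partial_u\varphi=y^2-u+\Oo(y^6)$. Since $y^2-u=\frac23y^2-w$, both schemes give
\begin{align*}
v_y^+&=(\alpha-\delta b)v_y-\delta sy+\Oo(\delta^3y),\\
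v_u^+&=\alpha v_u-\tfrac43\delta b\,yv_y-\tfrac23\delta sy^2+\delta sw+\Oo(\delta^3y^2).
\end{align*}
Substituting $v_u=w-w_-+\frac13(2yv_y-v_y^2)$ and $v_u^+=w_+-w+\frac13(2yv_y^++(v_y^+)^2)$, we get
\[
w_+-w=\alpha(w-w_-)+\delta sw-\tfrac13\big((v_y^+)^2+\alpha v_y^2+2\delta b\,yv_y\big)+\Oo(\delta^3y^2).
\]
As $y=(1+\delta q_+)y_+$, it follows that
\begin{equation}\label{rec}
\begin{aligned}
q_+&=\alpha q+s+\Oo(\delta),\\
D_+&=\alpha D+sW+\tfrac13\big(2bq-(\alpha q+s)^2-\alpha q^2\big)+\Oo(\delta),\\
W_+&=W+\delta\,(D_++2q_+W)+\Oo(\delta^2).
\end{aligned}
\end{equation}
Choose $\bar D$ so that $(1-\alpha_0)\bar D>1+\big|sW+\frac13(2bq-(\alpha q+s)^2-\alpha q^2)\big|$ for both values of $s$ and all $q,W$ in \eqref{region}. For small $\delta$, one iteration then preserves the bounds on $q$ and $D$, and
\begin{equation}\label{decay}
0<y_+\leq y/(1+\delta\rho/2).
\end{equation}

Freeze $s$ and $W=W_*$, and drop the errors. The first two lines of \eqref{rec} then have the fixed point $q_s=s/(1-\alpha)$, $D_s=q_s(W_*-3\Omega(s))$. The corresponding drift of $W$ is
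\begin{equation}\label{drift}
D_s+2q_sW_*=3q_s(W_*-\Omega(s)),
\end{equation}
which is positive for $s=1$ and negative for $s=\rho$.

\smallskip
\emph{The tests.} The trial $s=\rho$ passes both tests, because $\norm{\nabla^2\varphi}=1+\Oo(\delta)<1/\rho$ on the trial segment.

For $s=1$, let $(\bar y,\bar u)$ be the midpoint of the trial segment. We have $v^+=v_y^+(1,e\bar y)$ with $v_y^+\neq0$ and $e=\frac23+\Oo(\delta)$. We also have $\bar u=(\frac13+\delta W)\bar y^2+\Oo(\delta^2y^2)$. Along the segment,
\[
\nabla^2\varphi=\begin{pmatrix}1+2u+12cy^2&2y\\2y&-1\end{pmatrix}+\Oo(y^4).
\]
At each of its points, therefore,
\[
\frac{\langle\nabla^2\varphi\,v^+,v^+\rangle-\norm{v^+}^2}{(v_y^+)^2\,\bar y^2}
=\tfrac23+12c+4e-2e^2+\Oo(\delta)=-\tfrac29+\Oo(\delta)<0,
\]
so \eqref{T1} holds. Averaging the Hessian over the segment gives
\begin{align*}
\frac{\norm{\nabla\varphi(x+v^+)-\nabla\varphi(x)}^2-\norm{v^+}^2}{(v_y^+)^2}
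&=4\bar u+\big(24c+4e+(2-e)^2-e^2\big)\bar y^2+\Oo(\delta^2y^2)\\
&=4\delta\bar y^2\big(W-W_*+\Oo(\delta)\big).
\end{align*}
Hence there is $K\geq1$, independent of $\delta$, such that $|W_+-W|\leq K\delta$ and the selected stepsize is
\begin{equation}\label{relay}
\rho\ \text{ if }W>W_*+K\delta,\qquad 1\ \text{ if }W<W_*-K\delta .
\end{equation}

\smallskip
\emph{Invariance.} Start in \eqref{region} with $|W_1-W_*|<\delta$. These states include an open set, and also the states in (ii), for which $q=D=0$. We claim that, for a large integer $n$ and then small $\delta$,
\[
|W_k-W_*|\leq(n+2)K\delta\leq1\quad\text{for all }k.
\]
Suppose that $k+1$ is the first index at which this fails, and that $W_{k+1}>W_*+(n+2)K\delta$. Then $W_{k+1}>W_k$. Since $W$ changes by at most $K\delta$ per iteration, we have $k>n$, and $W_{k-n},\dots,W_k$ all exceed $W_*+K\delta$. By \eqref{relay}, these $n+1$ iterations all use the stepsize $\rho$.

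The first line of \eqref{rec} now gives $q_{k-n+i}=q_\rho+\Oo(\alpha_0^i+\delta)$ for $0\leq i\leq n+1$. The second gives $D_{k+1}=D_\rho+\Oo(n\alpha_0^n+n\delta)$. By \eqref{drift},
\[
\frac{W_{k+1}-W_k}{\delta}=3q_\rho(W_*-\Omega(\rho))+\Oo(n\alpha_0^n+n\delta).
\]
This is negative when $n$ is large and $\delta$ is small, a contradiction. A first exit downwards is excluded in the same way, with the stepsize $1$. The iterates thus remain in \eqref{region}, and \eqref{decay} gives linear convergence to $0$.
\end{proof}

\section{Recovering Trap Avoidance}\label{sec:avoid}

In this section we assume \eqref{adm}, and that $\alpha>0$ on $]0,s_0]$.

\subsection{Coarse backtracking on quadratics}

The next result shows that the restriction on $\rho$ in Section~\ref{sec:robust} cannot be dropped.

\begin{theorem}\label{coarse}
There exists $\rho_1>0$, depending only on $\delta$, such that for $\rho<\rho_1$ and every quadratic $f$, the pairs $(x_0,x_1)$ from which the iterates converge to a strict saddle form a null set.
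\end{theorem}

\begin{proof}
Normalize $s_0=1$, so that $\alpha(s)\leq(1-\delta/2)s$ and $b(s)\leq s^2/\delta$. Place the origin at a strict saddle, and let $u$ be the coordinate along an eigenvector with eigenvalue $-\eta<0$. Every critical point has $u=0$. With $a_s=\alpha(s)+\eta b(s)>0$,
\[
u_{k+1}-u_k=a_{s_k}(u_k-u_{k-1})+s_k\eta u_k .
\]
Suppose that $u_0\neq0$ and $u_k\to0$. If $u_k\neq0$ and $u_k(u_k-u_{k-1})\geq0$, then $|u_j|$ increases for $j\geq k$, which is impossible. If $u_k=0\neq u_{k-1}$, the same situation occurs at the next index. Hence $\mu_k=u_k/u_{k-1}\in\,]0,1[$ for all $k\geq1$, and
\[
\mu_k=\phi_{s_k}(\mu_{k+1}),\qquad \phi_s(\mu)=\frac{a_s}{1+a_s+s\eta-\mu}.
\]

Each $\phi_s$ is increasing and convex on $[0,1]$. Its unique fixed point $m_s$ in that interval is the smaller root of $(z-1)(z-\alpha(s))-\eta((s+b(s))z-b(s))$, whose other root exceeds $1$. This polynomial is nonpositive at $\max\{\alpha(s),b(s)/(s+b(s))\}$. Therefore
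\[
m_s\leq\hat m:=\max\Big\{1-\frac\delta2,\frac1{1+\delta}\Big\}<1,\qquad m_s=\Oo(s).
\]
Here and below, $s$ ranges over $\{\rho^i\}_{i\geq0}$ and the constants depend only on $\delta$. Let $\bar\mu=\max_sm_s$.

Put $\mu^*=\sup_k\mu_k$. Since $a_s/s$ is bounded, $\mu^*\leq\sup_s\phi_s(1)<1$. Thus $\phi_s(\mu^*)\to0$ as $s\to0$, and $\mu^*\leq\phi_s(\mu^*)$ for some $s$. It follows that $\mu^*\leq\bar\mu$.

Each $\phi_s$ maps $[0,\bar\mu]$ into itself, with Lipschitz constant
\[
\lambda_s=\frac{\phi_s(\bar\mu)}{1+a_s+s\eta-\bar\mu}
\leq\frac1{1-\hat m}\left(\frac{\alpha(s)}{1-\hat m}+\frac{b(s)}s\right)=\Oo(s).
\]
If $\bar\mu$ is attained at $s=1$, the denominator of $\lambda_1$ is the larger root above, so $\lambda_1\leq\hat m$. Otherwise $\bar\mu=\Oo(\rho)$ and $\lambda_1=\Oo(\rho)$. In both cases $\sum_s\lambda_s\leq\hat m+\Oo(\rho)<1$ for small $\rho$.

For every $n$, the ratio $\mu_1$ lies in the union of the images of $[0,\bar\mu]$ under all $n$-fold compositions of the maps $\phi_s$. This union has length at most $(\sum_s\lambda_s)^n$. Hence $u_1/u_0$ belongs to a fixed null set, and Fubini's theorem concludes the proof.
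\end{proof}

\subsection{Backtracking without resets near critical points}

Following \cite{MB25}, fix $\eps_0>0$ and modify the search as follows: if $k\geq2$ and $\norm{\nabla f(x_k)}<\eps_0$, start it from $s_{k-1}$ instead of $s_0$.

\begin{theorem}\label{repair}
Let $f\in C^2(\R^d)$ satisfy, for every $s\in\{\rho^is_0\}_{i\geq0}$,
\begin{equation}\label{luzin}
\det\big(\alpha(s)I_d-b(s)\nabla^2f(x)\big)\neq0\quad\text{for almost every }x.
\end{equation}
Then, for either modified scheme, the pairs $(x_0,x_1)$ from which the iterates converge to a strict saddle form a null set. For the laws $\alpha_0s$ and $\beta_0s^Q$ with $Q\geq2$, condition \eqref{luzin} holds for all but countably many $s_0$.
\end{theorem}

\begin{proof}
Let $G_s:(x,x_-)\mapsto(x+v^+,x)$ be the iteration map with stepsize $s$. Up to sign, its Jacobian determinant is the one in \eqref{luzin}, evaluated at $x_-$ in the explicit case and at $x+\frac{b(s)}s(x-x_-)$ in the implicit case. So Lemma~\ref{lem} applies to every $G_s$ on the grid.

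Suppose that $x_k$ converges to a strict saddle $\bar x$. The stepsizes are eventually nonincreasing. The trial points tend to $\bar x$ uniformly in $s\leq s_0$. If $L$ is a Lipschitz constant of $\nabla f$ near $\bar x$, every trial $s\leq\delta/L$ is thus eventually accepted. Hence $s_k$ is eventually equal to a constant $s$.

For an eigenvalue $h<0$ of $\nabla^2f(\bar x)$, the polynomial $(z-1)(z-\alpha(s)+b(s)h)+shz$ is negative at $z=1$. So the Jacobian of $G_s$ at $(\bar x,\bar x)$ has an eigenvalue greater than $1$. By Lemma~\ref{lem}, the state eventually lies in a null set that depends only on $s$. There are countably many choices of $s$ and of the finitely many preceding stepsizes, and each corresponding preimage is null. This proves the first claim.

Each ordered eigenvalue of $\nabla^2f$ has at most countably many level sets of positive measure. If $\beta_0>0$, the map $s\mapsto\alpha(s)/b(s)$ is injective, which gives the second claim. If $\beta_0=0$, condition \eqref{luzin} always holds.
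\end{proof}

\begin{remark}
Theorem~\ref{repair} does not exclude the resonance \eqref{res}. A resonant stepsize is harmless when it is held fixed. The trap of Theorem~\ref{max} needs a stepsize that keeps moving up and down in response to the state.
\end{remark}

\section{Conclusion and Perspectives}

Our findings are the following:
\begin{itemize}
\item Under \eqref{adm}, neither backtracking scheme avoids strict saddles, or even local maxima. The failure occurs on an open set of objectives, parameters and initial data.
\item Avoidance is recovered, for generic $s_0$ in the case of power laws, if the stepsize is not reset near critical points.
\end{itemize}
Two questions are left open:
\begin{itemize}
\item Do the exact standard laws admit a robust trap? Theorem~\ref{saddle} requires a small modulation of these laws, and the example of Theorem~\ref{standard} has a Hessian eigenvalue equal to $\delta/s_0$.
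\item Can a local maximum be a robust trap in dimension $d\geq3$?
\end{itemize}

\end{document}
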